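# The Price of Decoupling in Model-Based Extended State Observers for Discrete-Time Linear Multivariable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-based extended state observer (MB-ESO) of Chen, Gao and Lin decouples the disturbance channels and repeats one eigenvalue in each, which rules out overshoot. This paper determines how much accuracy these choices give up. The plants are square, have $p$ channels, and have a row-reduced polynomial inverse of degree at most $r$. Measurement noise and disturbance increments are bounded, and the peak error over all channels is compared with that of the best strictly causal estimator, linear or not. Let $m=\min\{p,r\}$. In the worst case over plants, and up to absolute constants, the best repeated-eigenvalue design loses a factor $m\sqrt{r/(m+\log r)}$. The best decoupled MB-ESO with real eigenvalues loses $m\sqrt{\log(2r/m)}$, and the best decoupled estimator of any kind loses $m$. All three rates have matching upper and lower bounds. The last is attained by an MB-ESO of unchanged order that has no overshoot, provided complex eigenvalues are allowed. The price of approximate decoupling is also determined.

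## 1. Introduction

Extended state observers reconstruct an unknown disturbance by appending it to the state. For multivariable plants without invariant zeros, Chen, Gao and Lin [1] choose a gain that decouples the channels and, following [2], place all eigenvalues of a channel at one point. They prove that the error after a step decays monotonically, and they compute the noise-free error exactly. Measurement noise motivates their design, but the accuracy attainable in its presence is not determined.

Three lines of earlier work bear on this question. (i) For integrator chains, the worst-case error of high-gain observers is analyzed in [4], and optimal first-order differentiators are given in [5]. These results concern one channel and a fixed plant structure. (ii) A cost of decoupling is known in feedback control, where it is associated with unstable poles and non-minimum-phase zeros [6, 7]. The plants of [1] have no zeros, and recent simulations show a clear benefit from decoupling when one disturbance is much stronger than another [3]. (iii) For monotonic tracking, Taghavian [8] shows that real and equal poles do not reduce the fastest achievable decay rate.

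These results might suggest that the design of [1] gives up little. Table 1 shows what it gives up under bounded noise. To the best of my knowledge, none of these rates was known.

**Table 1.** Worst-case ratio to the minimax error under Assumption 1, up to absolute constants.

| Class of estimators | General $p$ | $p=1$ |
|---|---|---|
| Decoupled MB-ESO, one eigenvalue per channel [1] | $m\sqrt{r/(m+\log r)}$ | $\sqrt{r/\log 2r}$ |
| Decoupled MB-ESO, real eigenvalues | $m\sqrt{\log(2r/m)}$ | $\sqrt{\log 2r}$ |
| Decoupled MB-ESO, no overshoot | $m$ | $1$ |
| All decoupled estimators | $m$ | $1$ |

Under Assumption 1 and for the cost (3), the contributions are the following.

**1) Price of Decoupling.** Some plants satisfying the hypotheses of [1] force every decoupled estimator, even a nonlinear one, to lose a factor of order $m$ against an MB-ESO with a coupled gain. No plant forces a larger order.

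**2) Approximate Decoupling.** Protecting each channel against disturbances that vary $\Lambda$ times faster in the others costs a worst-case factor of order $\min\{m,1+\log\Lambda\}$.

**3) Monotone Design.** A decoupled MB-ESO without overshoot always comes within a factor of order $m$ of the optimum. The constant in the proof is very large.

**4) Price of Eigenvalue Restrictions.** The losses of repeated and of real eigenvalues are determined. Both are unbounded in $r$ even for one channel.

The proofs use linear optimal recovery [9], Poisson integral constraints [10], logarithmic integrals [11] and the saddle-point method [13]. Section 2 formulates the problem, and Section 3 constructs the observers. Section 4 proves the main theorems. Section 5 gives an explicit example, and Section 6 concludes.

*Notation:* $\zeta=z^{-1}$ is the unit delay and $\nabla=1-\zeta$. For a matrix power series $F$ in $\zeta$, $\|F\|$ is the largest row sum of the $\ell_1$ norms of its entries. This norm is submultiplicative and bounds the induced $\infty$-norm $|F(\zeta)|_\infty$ for $|\zeta|\le1$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $1$-norm. For a stable, strictly proper row $G(s)$, $\|G\|_1$ and $\|G\|_2$ are the $L_1$ and $L_2$ norms of the Euclidean length of its impulse response. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\log$ is the natural logarithm.

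## 2. Problem Formulation and Preliminaries

Consider the plant
$$x(k+1)=A_0x(k)+E_0f(k),\qquad w=C_0x,\qquad y=w+v, \tag{1}$$
with disturbance $f(k)\in\mathbb R^p$ and noise $v(k)\in\mathbb R^p$. Known inputs are omitted. All signals are defined on $\mathbb Z$ and vanish at sufficiently negative times.

**Assumption 1.** The transfer matrix from $f$ to $w$ is $D^{-1}$, where $D=\operatorname{diag}(z^{r_i})\mathcal A(\nabla)$ and $1\le r_i\le r$. Row $a_i$ of the real polynomial matrix $\mathcal A$ has degree at most $r_i$, the matrix $\mathcal A(1)$ is nonsingular, and the state dimension is $\sum r_i$.

Thus $D$ is row reduced. This covers every plant of [1] with equal relative degrees, and then $\mathcal A(1)^{-1}$ is the disturbance gain matrix $V_0$. It also covers diagonal $V_0$ with the canonical form used in [1], in which the equation for $w_i(k+r_i)$ contains no later output sample.

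An *MB-ESO* is the following observer with any stabilizing gain:
$$z\hat x=A_0\hat x+E_0\hat f+L_x\varepsilon,\qquad z\hat f=\hat f+L_f\varepsilon,\qquad \varepsilon=y-C_0\hat x. \tag{2}$$
An *estimator* is any rule that computes $\hat f(k)$ from the measurements before time $k$. For $1\le\Lambda\le\infty$, define
$$J_\Lambda=\max_i\ \sup\big\{|f_i(k)-\hat f_i(k)|:\ |v_j|\le1\ \forall j,\ \ |\nabla f_i|\le1,\ \ |\nabla f_j|\le\Lambda\ \forall j\ne i\big\}. \tag{3}$$
The supremum is over all $k$ and all signals that satisfy the bounds at every time. Other positive noise and increment bounds reduce to these by scaling, with each error measured in units of its own increment bound.

The *cost* of an estimator is $J=J_1$. Let $J_\Lambda^*$ be the infimum of $J_\Lambda$ over all estimators, and put $J^*=J_1^*$. An estimator is *decoupled* if $\hat f_i$ does not depend on $f_j$ for $j\ne i$. In that case $J=J_\infty\ge J_\infty^*$. The *loss* of a class of estimators is
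$$\sup_{\text{plants}}\ \inf_{\text{class}}\ J/J^*,$$
where the plants satisfy Assumption 1 with the given $p$ and $r$.

**Lemma 1.** The MB-ESOs correspond to the real polynomial matrices $\mathcal B$ with row degrees at most $r_i+1$ such that $\mathcal B(0)=I$ and $\det\mathcal B(\nabla)\ne0$ for $|\zeta|\le1$. The estimate is $\hat f=\zeta\mathcal B(\nabla)^{-1}\mathcal A(\nabla)y$, and the eigenvalues are the zeros of $z^{\sum(r_i+1)}\det\mathcal B(\nabla)$.

*Proof.* The realization (1) is minimal. In observer form [14, §6.4],
$$C_0(zI-A_0)^{-1}=D^{-1}\Pi,\qquad \Pi E_0=I,\qquad \Pi=\operatorname{diag}([1,z,\dots,z^{r_i-1}]).$$
Hence (2) gives $X\varepsilon=(z-1)Dy$ and $\hat f=L_fX^{-1}Dy$, where $X=(z-1)(D+\Pi L_x)+L_f$. The return difference is $((z-1)D)^{-1}X$, so the characteristic polynomial is a constant multiple of $\det X$.

For a stabilizing gain, $L_f=X(1)$ is nonsingular, and $\mathcal B=\operatorname{diag}(\zeta^{r_i+1})XL_f^{-1}$ has the stated properties. Conversely, given $\mathcal B$, put $L_f=\mathcal B(1)^{-1}\mathcal A(1)$ and $X=\operatorname{diag}(z^{r_i+1})\mathcal B(\nabla)L_f$. Row $i$ of $(X-L_f)/(z-1)-D$ is a polynomial of degree less than $r_i$. This matrix therefore equals $\Pi L_x$ for some $L_x$. ∎

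It follows that $f-\hat f=H\nabla f-Fv$ and $J=\max_i(\|H_i\|+\|F_i\|)$, where $H_i$ and $F_i$ are the rows of
$$H=\big(I-\mathcal B^{-1}\operatorname{diag}(\zeta^{r_i+1})\big)/\nabla,\qquad F=\zeta\mathcal B^{-1}\mathcal A. \tag{4}$$
The MB-ESO is decoupled exactly when $\mathcal B=\operatorname{diag}(b_i)$. In that case $b_i=\prod_l(1-\lambda_l\zeta)/(1-\lambda_l)$, taken over the $r_i+1$ eigenvalues of channel $i$. The design of [1] takes these eigenvalues equal.

A decoupled MB-ESO is *monotone* if each $1/b_i$ has nonnegative coefficients in $\zeta$. Equivalently, the noise-free error after a unit step falls monotonically from one to zero. Then $\|H_i\|=r_i+1+b_i'(0)$, with the derivative taken in $\nabla$.

The next lemma is the classical argument of Smolyak [9], adapted to (3).

**Lemma 2.** For $\Lambda<\infty$ and each $i$, there are a causal row $H_i$ and a strictly causal row $F_i$ such that
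$$(e_i^\top-\nabla H_i)D=F_i,\qquad \|H_{ii}\|+\Lambda\sum_{j\ne i}\|H_{ij}\|+\|F_i\|\le J^*_\Lambda .$$
Moreover, $1\le J^*_\Lambda<\infty$.

*Proof.* Finiteness follows by taking $\mathcal B=I$. For any signal $w$, put $f=Dw$. Collect in a finitely supported vector $\xi(w)$ the numbers $\nabla f_i(k)$ and $\nabla f_j(k)/\Lambda$ for $j\ne i$ and $k\le0$, together with all $w_j(k)$ for $k<0$.

Suppose $|\xi(w)|_\infty\le1$. Hold $f$ constant after time $0$, and let $v=-w$ before time $0$ and $v=0$ afterwards. Both $(f,v)$ and $(-f,-v)$ are allowed in (3), and both give zero measurements before time $0$. Hence $|f_i(0)|\le J^*_\Lambda$.

By homogeneity, $\xi(w)\mapsto f_i(0)$ is a well-defined linear functional of norm at most $J^*_\Lambda$. By the Hahn–Banach theorem on $c_0$, it is represented by a summable sequence of no larger norm. Thus $f_i(0)=(H_i\nabla f+F_iw)(0)$ with the stated bound. Taking impulses for $w$ gives the identity. Finally, $F_iD^{-1}$ vanishes at $\zeta=0$, so the constant term of $H_{ii}$ is $1$. ∎

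**Lemma 3.** Let $\bar J\ge1$, $\zeta_1=1-1/(2\bar J)$ and $\beta=1+\bar J|\nabla|$. Let $P$ be the Poisson measure for $\zeta_1$ on the circle $\zeta=e^{\mathrm i\theta}$. Then
$$dP\ge\frac{d\theta}{16\pi\bar J|\nabla|^2}\ \text{ where }|\nabla|\ge\frac1{2\bar J},\qquad \int\log\beta\,dP\le\log\frac3{\sqrt2}. \tag{5}$$
If a scalar $q$ with $\|q\|<\infty$ is divisible by $\zeta^d$ and $|q(\zeta_1)|\ge2^{-N}$, where $N\ge1$, then
$$\frac d{2\bar J}+\int\log\frac{\beta^N}{|q|}\,dP\le\frac{3N}2. \tag{6}$$

*Proof.* The first bound follows from $1-\zeta_1^2\ge1/(2\bar J)$ and $|\zeta-\zeta_1|\le2|\nabla|$. For the second, $\beta\le\sqrt2\,|1+\bar J\nabla|$, and $\log|1+\bar J\nabla|$ is harmonic with value $\log(3/2)$ at $\zeta_1$. Jensen's inequality for $q/\zeta^d$ gives $\int\log|q|\,dP\ge-N\log2+d/(2\bar J)$. Since $\log(3\sqrt2)<3/2$, (6) follows. ∎

## 3. Decoupled Observer Design

### 3.1. Reduction to the Half-Plane

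Call a nonconstant real Hurwitz polynomial $b(s)$ *admissible* if $b(0)=1$ and $1/b$ has a nonnegative impulse response. If $G(s)$ is stable and strictly proper with impulse response $g$, then for $\tau>0$,
$$G(\tau\nabla)=\sum_{k\ge0}\zeta^k\int_0^\infty g(t)\,e^{-\tau t}\frac{(\tau t)^k}{k!}\,dt. \tag{7}$$
Thus the substitution $s=\tau\nabla$ preserves positivity, and the $\ell_1$ norm of each entry is at most its $L_1$ norm. For a polynomial row $\alpha$, define
$$\mathcal I(\alpha)=\int_{\mathbb R}\frac{\log^+|\alpha(\mathrm i\omega)|}{1+\omega^2}\,d\omega .$$
The next lemma extracts from the optimal coupled estimator a bound on each single row of the plant.

**Lemma 4.** Fix a channel $i$, and put $n=r_i+1$, $m_i=\min\{p,r_i\}$ and $\tau=m_iJ^*$. There is a real polynomial row $\alpha$ of degree less than $n$ with the following properties.

(i) $\mathcal I(\alpha)\le75\pi$.

(ii) $\log^+|\alpha(\mathrm i\omega)|\le98\,\omega^2/m_i$ for $|\omega|\le m_i/4$.

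(iii) For every admissible $b$ of degree $n$, the choice $b_i=b(\tau\nabla)$ gives a monotone channel with cost at most
$$J^*\big[m_i(4+b'(0))+3\sqrt{m_i}\,\|\alpha/b\|_1\big].$$

*Proof.* Stack the rows from Lemma 2 for $\Lambda=1$, and put $Q=I-\nabla H$. Then $QD=F$ and $\|H\|,\|F\|\le J^*$. Use Lemma 3 with $\bar J=J^*$, and consider the subharmonic function
$$u(\zeta)=\log^+\frac{|a_i(\nabla)|_1}{2J^*}.$$
If $|\zeta|\le1$ and $|\nabla|\le1/(2J^*)$, then $|Q^{-1}|_\infty\le2$, so $u=0$. The integral of $u$ is now bounded in two ways.

First, a determinant is at most the product of the $1$-norms of its rows. Hence $|\det Q|\le\beta^p$ and $|\operatorname{adj}Q|_\infty\le p\beta^{p-1}$. The identity $(\det Q)D=(\operatorname{adj}Q)F$ gives
$$u\le\log p+\log(\beta^p/|\det Q|)\qquad(|\zeta|=1).$$
It also shows that $\zeta^{r_i}$ divides $\det Q$, because row $i$ of $D$ has a pole of order $r_i$ at $\zeta=0$. Every eigenvalue of $Q(\zeta_1)$ has modulus at least $1/2$. Thus (6), with $q=\det Q$ and $N=p$, yields $r_i\le3pJ^*$ and $\int u\,dP\le3p$.

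Second, $|a_i|_1\le2J^*$ on the segment $0\le\nabla\le1/(2J^*)$. By Bernstein's inequality, a polynomial of degree at most $d$ bounded by one on $[-1,1]$ is bounded by $(2|x|+1)^d$ at every $x\in\mathbb C$. Hence $u\le r_i\log(8\beta)$, and (5) gives $\int u\,dP\le3r_i$.

Combining these bounds with (5) and $J^*\ge1$,
$$r_i\le3\tau,\qquad \int\frac{u}{|\nabla|^2}\,\frac{d\theta}{2\pi}\le24\tau. \tag{8}$$
For $|\zeta|>1$, the maximum principle gives
$$u(\zeta)\le U(\zeta):=r_i\log|\zeta|+\int\frac{|\zeta|^2-1}{|\zeta-e^{\mathrm i\theta}|^2}\,u(e^{\mathrm i\theta})\,\frac{d\theta}{2\pi}.$$
By (8), $U(1+1/\tau)\le3+72$. The function $U(1+s/\tau)$ is nonnegative and harmonic for $\operatorname{Re}s>0$, so it dominates the Poisson integral of its boundary values. Therefore
$$\int\frac{u(1-\mathrm i\omega/\tau)}{1+\omega^2}\,d\omega\le75\pi .$$
If $\zeta=1-\mathrm i\omega/\tau$ with $|\omega|\le m_i/4$, then $|\zeta-e^{\mathrm i\theta}|\ge|1-e^{\mathrm i\theta}|/2$ wherever $u(e^{\mathrm i\theta})\ne0$. Hence
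$$u(\zeta)\le(\omega/\tau)^2(r_i/2+96\tau)\le98\,\omega^2/m_i .$$

The coefficients of $a_i$ span a real space of dimension at most $\min\{p,n\}\le2m_i$. By John's theorem [15], there is a linear map $\mathsf T$ on this space with $|\mathsf Tc|\le|c|_1\le\sqrt{2m_i}\,|\mathsf Tc|$. The left inequality extends to complex vectors, since $|c|_1^2+|c'|_1^2\le|c+\mathrm ic'|_1^2$ for real $c,c'$.

Put $\alpha(s)=\mathsf Ta_i(s/\tau)/(2J^*)$. Then (i) and (ii) follow from the bounds on $u$. By (7), the noise gain of the channel is at most $2J^*\sqrt{2m_i}\,\|\alpha/b\|_1$. The remaining cost is $n+\tau b'(0)$, and $n\le4\tau$. This proves (iii). ∎

### 3.2. Polynomials with a Bounded Logarithmic Integral

For the rest of Section 3, $\alpha=\sum_{k<n}\alpha_ks^k$ is any real polynomial row with $\mathcal I(\alpha)\lesssim1$. Parts (a) and (b) of the next lemma are of a classical kind; compare [11] and [17].

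**Lemma 5.** There is a constant $K_1\ge1$ such that the following hold.

(a) $|\alpha_0|\le K_1$, and $|\alpha_k|\le K_1(K_1/k)^k$ for $k\ge1$. Hence, for all $d$ and $R>0$,
$$\sum_{k\le d}|\alpha_k||s|^k\le K_1e^{K_1R}\max\{1,|s|/R\}^d. \tag{9}$$

(b) The numbers $h_j=\max_{2^j\le|\omega|\le2^{j+1}}\log^+|\alpha(\mathrm i\omega)|$ satisfy $\sum_{j\ge0}(h_j/2^j)^2\lesssim1$.

(c) If $0<\Omega\le n/(8K_1)$, then $\int_{|\omega|\ge\Omega}|\alpha(\mathrm i\omega)|^2(1+\omega^2/\Omega^2)^{-n}\,d\omega\lesssim1$.

*Proof.* Let $M$ be the Hurwitz polynomial with positive coefficients such that $|M(\mathrm i\omega)|^2=1+|\alpha(\mathrm i\omega)|^2$. In the right half-plane, $\log|M|$ is the Poisson integral of its boundary values. Hence $\log M(R)\le R\log M(1)\lesssim R$ for $R\ge1$. The maximum principle for $\alpha(\pm s)/M(s)$ gives $|\alpha(s)|\le M(|s|)$, so $\log^+|\alpha(s)|\lesssim1+|s|$. Cauchy's estimates prove the coefficient bound, and $k^k\ge k!$ gives (9).

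For (b), let $\eta_j$ be the integral of $\log|M(\mathrm i\omega)|/(1+\omega^2)$ over $[2^{j-1},2^{j+2}]$. Then $\sum\eta_j\lesssim1$. Take $\omega_0\in[2^j,2^{j+1}]$. Outside the larger interval, $(\omega-\omega_0)^2\gtrsim1+\omega^2$. Since $M$ is Hurwitz, splitting the Poisson integral gives
$$\log|M(\mathrm i\omega_0)|\le\log|M(\sigma+\mathrm i\omega_0)|\lesssim\sigma+4^j\eta_j/\sigma\qquad(\sigma>0).$$
Minimizing over $\sigma$ yields $h_j\lesssim2^j\sqrt{\eta_j}$.

For (c), use (9) with $R=2\Omega$, and note that $\max\{1,x/2\}^2\le(1+x^2)/2$ for $x\ge1$. The integral is then $\lesssim\Omega e^{4K_1\Omega}2^{-n}\le ne^{n/2}2^{-n}\lesssim1$. ∎

Shifting the poles, as in design with a prescribed degree of stability [16], turns an $L_2$ bound into an $L_1$ bound.

**Lemma 6.** Let $B_0$ and $b$ be real Hurwitz polynomials of degree $n$, and let $\epsilon>0$. Suppose that $b$ has no zero in $\operatorname{Re}s\ge-\epsilon/2$, and that $|B_0(s)|\le\Gamma|b(s-\epsilon)|$ on $\operatorname{Re}s=\epsilon/2$. Then $\|\alpha/b\|_1\le\Gamma\epsilon^{-1/2}\|\alpha/B_0\|_2$.

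*Proof.* On that line, $|\alpha(s-\epsilon)|=|\alpha(-s)|$. The $L_2$ norm of the stable function $\alpha(-s)/B_0(s)$ on the line is at most its norm on the imaginary axis. By Plancherel's theorem, the impulse response $g$ of $\alpha/b$ satisfies $\int e^{\epsilon t}|g|^2dt\le\Gamma^2\|\alpha/B_0\|_2^2$. Now apply the Cauchy–Schwarz inequality. ∎

In particular, take $B=\prod_{l=1}^n(1+s/\rho_l)$ with all $\rho_l>0$. Put $\mu=\sum1/\rho_l$, $\epsilon=1/\mu$ and $b=B(s+\epsilon)/B(\epsilon)$. Then $b$ is admissible, $b'(0)\le\mu$ and $B(\epsilon)\le e$. For the row $\alpha$ of Lemma 4, Lemma 6 with $B_0=B$ gives a channel with eigenvalues in $(0,1)$ and cost
$$\lesssim J^*\big[m_i(1+\mu)+\|\alpha/B\|_2^2\big]. \tag{10}$$
Its eigenvalues are equal if the $\rho_l$ are.

### 3.3. A Monotone Design with Complex Eigenvalues

The following criterion tells how many real poles suffice to make an oscillatory filter positive.

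**Lemma 7.** Let $\psi\ge0$ be bounded and measurable, and let $\rho_1,\dots,\rho_n\ge0$. Define
$$\Psi(s)=\frac2\pi\int_0^\infty\frac{s\,\psi(\omega)\,d\omega}{s^2+\omega^2},\quad V(\sigma)=\frac2\pi\int_0^\infty\frac{\psi(\omega)\,d\omega}{(\sigma^2+\omega^2)^{3/2}},\quad W(\sigma)=\sum_l\frac1{\sigma^2+\rho_l^2}.$$
Suppose that $W\ge8V$ on $(0,\infty)$ and that at least $10^{12}$ of the $\rho_l$ vanish. If a polynomial $B$ is a positive multiple of $e^{\Psi(s)}\prod_l(s+\rho_l)$ for $\operatorname{Re}s>0$, then the impulse response of $1/B$ is positive for all $t>0$.

*Proof.* Put $\Theta=\Psi+\sum_l\log(s+\rho_l)$, and write
$$\frac{s}{s^2+\omega^2}=\frac12\Big(\frac1{s+\mathrm i\omega}+\frac1{s-\mathrm i\omega}\Big).$$
This gives $|\Psi''(\sigma)|\le2V(\sigma)$, and $|\Psi'''(\sigma+\mathrm i\xi)|\le96V(\sigma)/\sigma$ for $|\xi|\le\sigma/2$. Since $W/2\le\sum_l(\sigma+\rho_l)^{-2}\le W$,
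$$\tfrac14W(\sigma)\le-\Theta''(\sigma)\le\tfrac54W(\sigma),\qquad |\Theta'''(\sigma+\mathrm i\xi)|\le14W(\sigma)/\sigma\quad(|\xi|\le\sigma/2). \tag{11}$$
As $W\ge\sigma^{-2}$, we have $\Theta'(\sigma)\to\infty$ when $\sigma\to0$. As $|\Psi'(\sigma)|\le\Psi(\sigma)/\sigma\le(\sup\psi)/\sigma$, we have $\Theta'(\sigma)\to0$ when $\sigma\to\infty$. Given $t>0$, choose $\sigma$ with $\Theta'(\sigma)=t$, and put $N=\sigma^2W(\sigma)\ge10^{12}$.

For $s=\sigma+\mathrm i\xi$, convexity of $1/x$ gives $\operatorname{Re}\frac{s}{s^2+\omega^2}\ge\frac{\sigma}{\sigma^2+\xi^2+\omega^2}$. Hence
$$\Psi(\sigma)-\operatorname{Re}\Psi(s)\le\int_0^{|\xi|}2x\,V\big(\sqrt{\sigma^2+x^2}\big)\,dx .$$
Also,
$$\sum_l\log\frac{|s+\rho_l|}{\sigma+\rho_l}=\int_0^{|\xi|}\sum_l\frac{x\,dx}{(\sigma+\rho_l)^2+x^2}\ge\int_0^{|\xi|}\frac x2\,W\big(\sqrt{\sigma^2+x^2}\big)\,dx .$$
Since $W\ge8V$ and $x^2W(x)$ is nondecreasing, it follows that
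$$\operatorname{Re}\Theta(s)-\Theta(\sigma)\ge\frac N8\log\Big(1+\frac{\xi^2}{\sigma^2}\Big). \tag{12}$$

Substitute $\xi=\sigma\eta/\sqrt N$ in the Laplace inversion integral. The impulse response at $t$ is a positive multiple of $\int\operatorname{Re}\varphi\,d\eta$, where $\varphi=\exp(\mathrm i\xi t-\Theta(s)+\Theta(\sigma))$.

By (12), $|\varphi|\le(1+\eta^2/8)^{-1}$. The range $|\eta|>32$ therefore contributes at most $1/2$ in modulus. For $|\eta|\le32$, Taylor's formula and (11) give
$$\varphi=e^{-c\eta^2/2+E},\qquad \tfrac14\le c\le\tfrac54,\qquad |E|\le\frac{7|\eta|^3}{3\sqrt N}<0.1 .$$
On this range $\operatorname{Re}\varphi\ge0.9\,e^{-5\eta^2/8}$, whose integral exceeds $1/2$. ∎

The next lemma is in the spirit of the Beurling–Malliavin multiplier theorem [12]. Here the multiplier must be an all-pole filter of prescribed order with a nonnegative impulse response.

**Lemma 8.** There is an admissible $b$ of degree $n$ with $b'(0)\lesssim1$ and $\|\alpha/b\|_1\lesssim1$.

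*Proof.* For $n$ below any fixed threshold, $b=(1+s)^n$ works by Lemma 5(a). So assume that $n$ is large.

*Truncation.* Let $d$ be an integer with $2K_1\le d<n$, to be chosen later. The constants below do not depend on $d$. Put $\Omega=d/(2K_1)\ge1$ and $\bar\alpha=\sum_{k\le d}\alpha_ks^k$. Lemma 5(a) gives
$$|(\alpha-\bar\alpha)(\mathrm i\omega)|\le K_1\sum_{d<k<n}\Big(\frac{|\omega|}{2\Omega}\Big)^k\le K_1\max\{1,|\omega|/\Omega\}^{n-1}. \tag{13}$$
Let $S$ be the real Hurwitz polynomial of degree $d$ with $S(0)>0$ and
$$|S(\mathrm i\omega)|^2=(1+\omega^2/\Omega^2)^d+|\bar\alpha(\mathrm i\omega)|^2 .$$
The function $\Psi=\log\big(S/(1+s/\Omega)^d\big)$ is bounded and analytic in the right half-plane, and real on the positive axis. It therefore has the representation in Lemma 7, with $\psi(\omega)=\operatorname{Re}\Psi(\mathrm i\omega)\ge0$.

By (9), $\psi\lesssim\Omega$ everywhere. By (13), $\psi\le\log(1+K_1+|\alpha(\mathrm i\omega)|)$ on $[0,\Omega]$. In particular, $\psi\lesssim1$ on $[0,1]$, and $|\Psi'(1)|\le\Psi(1)\lesssim1$.

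*Choice of the real poles.* Put $d\nu=16\psi(\omega)\,d\omega/(\pi\omega)$ on $[1,\Omega]$, so that $\int d\nu/\omega\lesssim1$. Split the integral for $V$ at $1$ and $\Omega$, and use $\int_a^\infty(\sigma^2+\omega^2)^{-3/2}d\omega\le(\sigma^2+a^2)^{-1}$. This gives an integer constant $K_2\ge1$ with
$$8V(\sigma)\le\frac{K_2}{\sigma^2}+\int\frac{d\nu(\omega)}{\sigma^2+\omega^2}+\frac{K_2d}{\sigma^2+\Omega^2},\qquad \nu[1,\Omega]\le K_2d. \tag{14}$$
Now fix $n_0=10^{12}+K_2+1$ and $d=\lfloor(n-n_0)/(2K_2)\rfloor$, so that $\Omega\asymp n$. Choose $\rho_1,\dots,\rho_n$ as follows:

- Place $n_0$ of them at $0$.
- For each positive integer $j\le\nu[1,\Omega]$, place one at the first point $\rho$ with $\nu[1,\rho]=j$.
- Place the rest, of which there are at least $K_2d$, at $\Omega$.

The points of the second group cut $\nu$ into pieces of mass one and a final piece of smaller mass. Bounding the integrand in (14) on each piece by its value at the left endpoint gives $W\ge8V$. Using the right endpoints gives
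$$\sum_{\rho_l>0}\frac1{\rho_l}\le\int\frac{d\nu}\omega+\frac n\Omega\lesssim1 .$$

*The filter.* Put
$$B(s)=e^{\Psi(s)}s^{n_0}\prod_{\rho_l>0}(1+s/\rho_l),\qquad b(s)=B(1+s)/B(1).$$
At least $d$ of the $\rho_l$ equal $\Omega$, so $B$ is a polynomial of degree $n$ with all zeros in $\operatorname{Re}s\le0$. By Lemma 7, $b$ is admissible. The bounds above give $B(1)\lesssim1$ and $b'(0)=B'(1)/B(1)\lesssim1$.

Finally, let $B_0=B\cdot((1+s)/s)^{n_0}$. Since $1\le\Omega$ and all $\rho_l\le\Omega$,
$$|B_0(\mathrm i\omega)|\ge|1+\mathrm i\omega|\max\big\{|\bar\alpha(\mathrm i\omega)|,\ (1+\omega^2/\Omega^2)^{(n-1)/2}\big\}.$$
With (13), this gives $\|\alpha/B_0\|_2\le1+K_1$. Apply Lemma 6 with $\epsilon=1$ and $\Gamma=3^{n_0}B(1)$. ∎

## 4. Analysis of the Attainable Accuracy

### 4.1. A Family of Chain Plants

All lower bounds use one construction. Let $\gamma$ be a real polynomial with $\gamma(0)=0$, and let $b$ be admissible. Suppose that both have degree at most $\kappa$. Choose a positive integer $\ell\le p$ with $\ell(\kappa+1)\le r+1$, and a number $\tau\ge4(r+1)$ with $\gamma(\tau)\ne0$.

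Let $Z$ be the $p\times p$ matrix with ones at the positions $(j,j+1)$ for $j<\ell$, and zeros elsewhere. Define
$$\mathcal A=\tau\gamma(\tau\nabla)\big(I-\zeta\gamma(\tau\nabla)Z\big)^{-1},\qquad \mathcal B=b(\tau\nabla)\big(I-\zeta\gamma(\tau\nabla)Z\big)^{-1}. \tag{15}$$
Since $Z^\ell=0$, both are polynomial matrices of degree at most $r$. Take all $r_i=r$. As $\mathcal A(1)=\tau\gamma(\tau)I$, the plant satisfies Assumption 1. It also satisfies the hypotheses of [1], with $V_0$ a multiple of the identity. The generalized observer of [1] gives the same estimate as its MB-ESO on such a plant, so the lower bounds apply to both.

By Lemma 1, $\mathcal B$ defines an MB-ESO, which is coupled when $\ell>1$. With $\gamma$ and $b$ evaluated at $s=\tau\nabla$, (4) becomes
$$H=\frac{1-\zeta^{r+1}/b}{\nabla}\,I+\tau\zeta^{r+2}\frac{\gamma}{sb}\,Z,\qquad F=\tau\zeta\frac\gamma b\,I .$$
Therefore
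$$J^*\le r+1+\tau\big(b'(0)+\|\gamma/(sb)\|+\|\gamma/b\|\big). \tag{16}$$

For $T>0$, the filter $\phi=(1+T\nabla)^{-1}$ satisfies $\|\phi\|=1$ and $\|\nabla\phi\|=\|1-\phi\|/T\le2/T$. Thus the choice $b=(1+2s/\kappa)^\kappa$ gives
$$J^*\le5\tau\qquad\text{when }\gamma=(s/\kappa)^\kappa. \tag{17}$$

### 4.2. The Price of Decoupling

**Theorem 1.** Every plant satisfying Assumption 1 has a monotone decoupled MB-ESO with $J\lesssim mJ^*$.

*Proof.* In each channel, insert the polynomial of Lemma 8 into Lemma 4(iii). Lemma 1 supplies the gain. ∎

**Theorem 2.** For all $p,r\ge1$ and $1\le\Lambda\le\infty$, the supremum over plants satisfying Assumption 1 obeys
$$\sup J^*_\Lambda/J^*\asymp\min\{m,\,1+\log\Lambda\}.$$
The class of all decoupled estimators and the class of monotone decoupled MB-ESOs both have loss $\asymp m$.

*Proof. Upper bound.* Theorem 1 gives $J^*_\Lambda\le J^*_\infty\lesssim mJ^*$. For finite $\Lambda$, let $H$ and $F$ be the stacked rows of Lemma 2 for the cost $J_1$. Put $\phi=(1+4J^*\nabla)^{-1}$ and $Y=\phi\nabla H$, so that $\|Y\|\le1/2$. The estimator
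$$\hat f=\phi^N\sum_{j=0}^{N-1}(\nabla H)^jFy$$
has error
$$f-\hat f=(1-\phi^N)f+Y^{N-1}\phi H\nabla f-\sum_{j=0}^{N-1}\phi^{N-j}Y^jFv .$$
The first term is decoupled, and $\|(1-\phi^N)/\nabla\|=4NJ^*$. Hence $J_\Lambda\le(4N+2^{1-N}\Lambda+2)J^*$. Take $N=1+\lceil\log_2\Lambda\rceil$.

*Lower bound.* Since $J^*_\Lambda$ is nondecreasing in $\Lambda$, it suffices to treat finite $\Lambda$. Use (15) with $\gamma=s$, $\kappa=1$ and $\ell=\lceil m/2\rceil$, so that $J^*\le5\tau$. Put $N=\min\{\ell,\lfloor\log\Lambda\rfloor\}$. We prove
$$J^*_\Lambda/J^*\ge\max\{1,\ N/600\}. \tag{18}$$
This is trivial for $N\le120$, so assume $N>120$.

Let $\bar J=\max\{J^*_\Lambda,\tau\}$, and use the notation of Lemma 3. Take $H_1$ and $F_1$ from Lemma 2 for this $\Lambda$, and put $q=1-\nabla H_{11}$. Then $|q|\le\beta$ on the unit circle and $|q(\zeta_1)|\ge1/2$.

On the circle, write $x=\tau|\nabla|$. Then $|D_{jN}|=\tau x^{N-j+1}$ for $j\le N$, and $D_{jN}=0$ for $j>N$. For $x\ge1$, column $N$ of $(e_1^\top-\nabla H_1)D=F_1$ gives
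$$\tau x^N|q|\le\bar J+x^N\bar J/\Lambda .$$
Consequently $|q|\le2e^{-N}\bar J/\tau\le e^{-N}\beta$ wherever $x\ge e$.

Define $\theta_0\in(0,\pi)$ by $2\sin(\theta_0/2)=e/\tau$. By (5) and $\tau\ge8$,
$$P\{x\ge e\}\ge\frac{\cot(\theta_0/2)}{16\pi\bar J}\ge\frac\tau{80\bar J}.$$
Now (6) gives
$$\frac32\ge\int\log\frac\beta{|q|}\,dP\ge\frac{N\tau}{80\bar J}.$$
Thus $\bar J\ge N\tau/120>\tau$, so $\bar J=J^*_\Lambda$ and (18) follows.

Every decoupled estimator has cost at least $J^*_\infty$. Together with Theorem 1, this proves the last assertion. ∎

**Remark 1.** The parameter $\Lambda$ plays the role of the disturbance ratio in the simulations of [3]. Under a strong imbalance, the worst-case price grows only logarithmically. It reaches the order of exact decoupling only when $\Lambda$ is exponential in $m$.

### 4.3. The Price of Repeated and Real Eigenvalues

Consider a decoupled MB-ESO for the plant (15), with cost $J=\tau R$. Suppose that its first channel has real eigenvalues $\lambda_1,\dots,\lambda_{r+1}$, and put $t_l=1/(1-\lambda_l)$.

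At $\zeta=1$ we have $H_{11}=\sum t_l$. On the unit circle, $|1-\lambda\zeta|^2=(1-\lambda)^2+\lambda|\nabla|^2$, and the $(1,\ell)$ entry of $\mathcal A$ has modulus $\tau|\gamma(\tau\nabla)|^\ell$. Thus (4) gives
$$\tau R\ge\sum_lt_l+\tau\,|\gamma(\tau\nabla)|^\ell\prod_l\big(1+t_l^2|\nabla|^2\big)^{-1/2}\qquad(|\zeta|=1). \tag{19}$$

**Theorem 3.** Under Assumption 1, the decoupled MB-ESOs with one repeated eigenvalue per channel have loss
$$\asymp m\sqrt{\frac r{m+\log r}}\,.$$

*Proof. Upper bound.* Fix a channel and use the notation of Lemma 4. In (10), take $B=(1+\mu s/n)^n$ with $\mu\ge8K_1$. Lemma 5(c) controls the range $|\omega|\ge n/\mu$. On the remaining range, $|B(\mathrm i\omega)|^2\ge e^{\mu^2\omega^2/(2n)}$. Hence
$$\|\alpha/B\|_2^2\lesssim1+\int|\alpha(\mathrm i\omega)|^2e^{-\mu^2\omega^2/(2n)}\,d\omega .$$
Let $K_3$ be a sufficiently large constant. There are two useful choices of $\mu$.

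By (9), $|\alpha(\mathrm i\omega)|\le K_1e^{K_1|\omega|}$. For $\mu=K_3\sqrt{n/\log n}$, the integral is therefore $\lesssim n^{2K_1^2/K_3^2}\sqrt{\log n}\lesssim\mu$. The cost is then $\lesssim J^*m_i\sqrt{n/\log n}$.

The same growth bound and Lemma 4(ii) give $\log^+|\alpha(\mathrm i\omega)|\lesssim1+\omega^2/m_i$ for all $\omega$. For $\mu=K_3\sqrt{n/m_i}$, the integral is $\lesssim\sqrt{m_i}$. The cost is then $\lesssim J^*\sqrt{m_in}$.

Since $m_i\le m$ and $2\le n\le r+1$, the better choice gives the claimed bound.

*Lower bound.* Put
$$n=r+1,\qquad \ell=\lceil m/4\rceil,\qquad \kappa=\lceil(\log n)/\ell\rceil,\qquad N=\kappa\ell .$$
Then $\max\{\ell,\log n\}\le N<\ell+\log n$. Also $\ell(\kappa+1)<2\ell+\log n\le n+1$, so (15) applies with $\gamma=(s/\kappa)^\kappa$.

For equal eigenvalues, (19) gives $t_l\le\tau R/n$. Evaluating (19) at $\tau|\nabla|=e^2\kappa$ yields
$$R\ge\exp\Big(2N-\frac{e^4\kappa^2R^2}{2n}\Big).$$
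Hence either $e^4\kappa^2R^2\ge2nN$, or $R\ge e^N\ge\sqrt{nN}$. In both cases
$$R\gtrsim\frac{\sqrt{nN}}\kappa=\ell\sqrt{\frac nN}\gtrsim m\sqrt{\frac r{m+\log r}}\,.$$
By (17), $J/J^*\ge R/5$. ∎

**Theorem 4.** Under Assumption 1, the decoupled MB-ESOs with real eigenvalues have loss
$$\asymp m\sqrt{\log(2r/m)}\,.$$

*Proof. Upper bound.* Fix a channel as in Lemma 4. Put $\Omega=cn$ for a sufficiently small constant $c\le1/(8K_1)$. If $\Omega<1$, then $n$ is bounded and the design of Theorem 3 suffices.

Otherwise, choose the $\rho_l$ in (10) as follows. Place one at $1$, place $\lceil3h_j\rceil$ at $2^j$ for each $1\le2^j\le\Omega$, and place the rest at $\Omega$. Since $h_j\lesssim2^j$, the first two groups have $\lesssim\Omega$ members. This is at most $n$ when $c$ is small.

For $|\omega|\ge2^j$, the factors belonging to $2^j$ have total modulus at least $2^{3h_j/2}\ge e^{h_j}$. Thus $|\alpha/B|\lesssim|1+\mathrm i\omega|^{-1}$ for $|\omega|\le\Omega$. With Lemma 5(c), this gives $\|\alpha/B\|_2\lesssim1$. Moreover,
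$$\mu\lesssim1+\sum_{1\le2^j\le\Omega}h_j2^{-j}.$$
By Lemma 4(ii), the terms with $2^{j+1}\le m_i/4$ have a bounded sum. The number of other terms is $\lesssim\log(2r_i/m_i)\le\log(2r/m)$. Lemma 5(b) and the Cauchy–Schwarz inequality give $\mu\lesssim\sqrt{\log(2r/m)}$. Now apply (10).

*Lower bound.* Let $N=\lfloor\log_2(r/m)\rfloor-4$. If $N$ is below a fixed threshold, Theorem 2 gives the claim. So assume that $N$ is large. We construct a polynomial with one narrow peak in each of $N$ octaves.

Put $d=2^{N+2}$ and $\delta_j=2^j/(4\sqrt N)$. With $T_d$ the Chebyshev polynomial, define
$$g_j(\omega)=T_d\Big(1+\frac{2[\delta_j^2-(\omega-2^j)^2]}{d^2}\Big),\qquad \gamma_0(\mathrm i\omega)=\sum_{j=1}^N2^{-j}\big(g_j(\omega)+g_j(-\omega)\big).$$
Then $\gamma_0(s)$ is a real even polynomial of degree at most $2d$. Let $\gamma=s\gamma_0$.

The intervals $I_j=[2^j-\delta_j,\,2^j+\delta_j]$ are disjoint. For $|\omega|\le d/2$ outside $I_j$, we have $|g_j|\le1$. The identity $T_d(1+2x^2)=\cosh(2d\operatorname{arsinh}x)$ gives $1\le g_j\le e^{2\delta_j}$ on $I_j$, and $g_j(2^j)\ge e^{\delta_j}/2$. For $|\omega|\ge d/2$, we have $|g_j|\le(5|\omega|/d)^{2d}$. Hence the row $\alpha=(\gamma_0,\gamma)$ satisfies
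$$\mathcal I(\alpha)\lesssim1+\sum_{j=1}^N\frac{\delta_j^2}{4^j}+\int_{d/2}^\infty\frac{d\,\log(5\omega/d)}{\omega^2}\,d\omega\lesssim1 .$$

Lemma 8 supplies an admissible $b$ of degree $\kappa=2d+2$. Since $m(\kappa+1)\le m2^{N+4}\le r$, we may use (15) with $\ell=m$. By (7) and (16), $J^*\lesssim\tau$.

We also have $\gamma_0(\mathrm i2^j)\ge2^{-j-1}e^{\delta_j}-2$. As $N$ is large, $|\gamma(\mathrm i2^j)|>e^{\delta_j/2}$ for $N/2\le j\le N$. At the points of the unit circle with $\tau|\nabla|=2^j$, we have $\tau\nabla\to\pm\mathrm i2^j$ as $\tau\to\infty$. Fix $\tau$ so large that $|\gamma(\tau\nabla)|\ge e^{\delta_j/2}$ at these points.

Define the increasing function $\Phi(x)=\frac12\sum_l\log(1+t_l^2x^2/\tau^2)$. By (19), $\Phi(2^j)\ge m\delta_j/2-\log R\ge m\delta_j/2-R$ for $N/2\le j\le N$. Therefore
$$\frac\pi2R\ge\frac\pi{2\tau}\sum_lt_l=\int_0^\infty\frac{\Phi(x)}{x^2}\,dx\ge\sum_{N/2\le j\le N}2^{-j-1}\Phi(2^j)\ge\frac{m\sqrt N}{32}-R .$$
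Thus $J/J^*\gtrsim R\gtrsim m\sqrt N$. ∎

**Remark 2.** Eigenvalues in $[0,1)$ are the usual way to obtain monotonicity. Theorems 1 and 4 show that this choice can lose an unbounded factor against other monotone observers of the same order, even for $p=1$. A real pole that attenuates one peak also attenuates all higher frequencies, and pays for this in lag.

## 5. Example and Discussion

The effect of coupling can be seen with small explicit constants. Take $r=2p-1$, $\ell=p$, $\gamma=s$ and $\tau\ge12p$ in (15). The plant is
$$\tau^2\nabla w_j(k+r)=f_j(k)-\tau\nabla f_{j+1}(k-1),\qquad f_{p+1}=0 .$$
Each sensor accumulates its own disturbance and receives a leak from the next one.

The coupled MB-ESO with $b=1+\sqrt2\,s$ accepts the leak as part of the error. By (16), its cost is at most
$$2p+(1+2\sqrt2)\tau<4\tau .$$
A decoupled observer must cancel the leak exactly. The cancellation runs through the whole chain and requires the $p$-th difference of the last noisy measurement. For the design of [1], put $t=1/(1-\lambda)$ and evaluate (19) at $|\nabla|=1/t$. The arithmetic–geometric mean inequality gives
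$$J\ge2pt+\tau\Big(\frac\tau{2t}\Big)^p\ge(p+1)\tau .$$
Changing only the observer gain therefore improves on every tuning of [1] by a factor greater than $(p+1)/4$.

The results are worst-case statements and do not assert a large loss for a typical low-order plant. The constants have not been optimized. Those in Lemmas 7 and 8 are far too large for use as a tuning rule, so Theorem 1 should be read as an existence result.

## 6. Conclusion and Future Work

### 6.1. Conclusion

For plants satisfying Assumption 1, with bounded noise and bounded disturbance increments, the design of [1] can be improved by a factor of order $m\sqrt{r/(m+\log r)}$ in the worst case, and by no larger order. Decoupling alone forces a worst-case loss of order $\min\{p,r\}$, even for nonlinear estimators. Requiring a monotone error does not raise this order. Restricting the eigenvalues to be real does raise it when $r/m$ is unbounded.

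### 6.2. Future Work

The sharp constant in the price of decoupling is not determined here. A monotone design with a moderate constant would make Theorem 1 practical. The corresponding rates for plants with redundant sensors also remain to be found.

## References

[1] J. Chen, Z. Gao, Q. Lin, A model-based extended state observer for discrete-time linear multivariable systems, *ISA Transactions* 178 (2026) 319–332; arXiv:2510.01007.

[2] Z. Gao, Scaling and bandwidth-parameterization based controller tuning, *Proc. American Control Conference*, 2003.

[3] Q. Lin, Toward disturbance intelligence: Understanding, reconstruction, and utilization of disturbances in fixed-wing aircraft, arXiv:2612.37564, 2026.

[4] L. K. Vasiljevic, H. K. Khalil, Error bounds in differentiation of noisy signals by high-gain observers, *Systems & Control Letters* 57 (2008).

[5] R. Seeber, H. Haimovich, Optimal robust exact differentiation via linear adaptive techniques, *Automatica* 148 (2023); arXiv:2111.12638.

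[6] G. I. Gómez, G. C. Goodwin, Integral constraints on sensitivity vectors for multivariable linear systems, *Automatica* 32 (1996).

[7] T. S. Brinsmead, G. C. Goodwin, Cheap decoupled control, *Automatica* 37 (2001).

[8] H. Taghavian, Fundamental limitations of monotonic tracking systems, arXiv:2508.08844, 2025.

[9] C. A. Micchelli, T. J. Rivlin, A survey of optimal recovery, in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[10] M. M. Seron, J. H. Braslavsky, G. C. Goodwin, *Fundamental Limitations in Filtering and Control*, Springer, 1997.

[11] P. Koosis, *The Logarithmic Integral I*, Cambridge University Press, 1988.

[12] A. Beurling, P. Malliavin, On Fourier transforms of measures with compact support, *Acta Mathematica* 107 (1962).

[13] H. E. Daniels, Saddlepoint approximations in statistics, *Annals of Mathematical Statistics* 25 (1954).

[14] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

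[15] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[16] B. D. O. Anderson, J. B. Moore, Linear system optimisation with prescribed degree of stability, *Proceedings of the IEE* 116 (1969).

[17] A. Beurling, A minimum principle for positive harmonic functions, *Annales Academiae Scientiarum Fennicae, Series A I* 372 (1965).
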